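\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm}
\usepackage[top=1.3in,bottom=1.3in,left=1.1in,right=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\xdag}{x^\dagger}
\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\yd}{y^\delta}

\title[On the best basis for sparsity regularization]{On the best orthonormal basis for sparsity regularization of linear ill-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

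\begin{document}

\begin{abstract}
Anzengruber, Hofmann and Ramlau (2013 {\sl Inverse Problems} {\bf 29} 125002) showed that the range conditions used in $\ell^q$-regularization can be met by many orthonormal bases besides the singular basis of the forward operator. We ask which basis gives the best convergence rate. For penalties $\sum_k k^{sq}|\langle x,u_k\rangle|^q$ with $s>0$ and $0<q\le1$, and singular values of order $j^{-\nu}$, we determine the optimal worst-case rate over all bases. The singular basis can be beaten if and only if $\nu>1/2$, that is, exactly for Hilbert--Schmidt operators. The optimal exponent is then $\min\{2s/(2s+1),\,t/(t+\nu)\}$ with $t=s+1/q-1/2$, and we identify the logarithmic factors as well. A single rotation of the singular basis, independent of the operator and of the penalty, attains all these rates and is also optimal for severely ill-posed problems. The rotated basis satisfies the range conditions with source elements of minimal growth.
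\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Since the work \cite{DDD04}, Tikhonov regularization with weighted $\ell^q$-penalties has become a standard tool for ill-posed equations $Ax=y$ whose solutions are nearly sparse in an orthonormal basis $\{u_k\}_{k\in\N}$. Convergence rates for solutions with infinite support were obtained in \cite{BFH13} under the range conditions $u_k=A^*f_k$. In \cite{AHR13} these rates were extended to $0<q<1$, and it was shown by means of Gelfand triples that the range conditions leave much freedom in the choice of the basis. It later turned out that, for $q=1$, some rate holds without them \cite{FH15,FG18}. Order optimal rates are known when $\|Ax\|$ is equivalent to a weighted $\ell^2$-norm of the coefficients of $x$, which is the typical situation for wavelets and finitely smoothing operators \cite{HM19,MH21}. In that situation the basis behaves like the singular basis of $A$.

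In all these error estimates the basis is given. The freedom found in \cite{AHR13} suggests a different question: \emph{for a given operator, which basis makes sparsity regularization converge fastest, and how fast is that?} The singular basis is the obvious candidate. It diagonalizes the problem, and for polynomially decaying singular values no basis has source elements $f_k$ of slower growth. To our knowledge the question has not been studied.

Our aim is to answer it by matching upper and lower bounds. Let the singular values be of order $j^{-\nu}$ and let the solution satisfy $\sum_k k^{sq}|\langle x,u_k\rangle|^q\le 1$. In the singular basis the worst-case error at noise level $\delta$ is of order $\delta^{s/(s+\nu)}$, whatever the value of $q$. We show that this cannot be improved for $\nu\le1/2$, while for $\nu>1/2$ the optimal exponent is
\[
\min\Big\{\frac{2s}{2s+1},\,\frac{t}{t+\nu}\Big\}>\frac{s}{s+\nu},\qquad t=s+\frac1q-\frac12 .
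\]
Thus for small $q$ the degree of ill-posedness disappears from the exponent. It survives in a logarithmic factor, whose power we determine exactly. The optimal basis arises from the singular basis by one fixed orthogonal matrix. It is as smooth as the singular basis, so the improvement is invisible to estimates which see the basis only through the norms $\|f_k\|$.

The closest related results concern the number of measurements needed for recovery, rather than their stability under a prescribed spectrum. The exponent $t$ is that of the Gelfand widths of weighted $\ell^q$-balls; see \cite{Kas77,FPRU10,HPS23}. Our construction uses two ideas from that field: random subspaces, and the distribution of measurements over dyadic levels, which goes back to \cite{Mai75} and appears in compressed sensing, for example, in \cite{ABK22}. Compressed sensing for a given ill-posed operator in a given dictionary is studied in \cite{AFST23}, and finite-dimensional statistical limits for designs with random right singular vectors in \cite{TYR26}. In our problem the measurements have unequal strengths, and infinitely many levels compete for the strong ones. The main difficulty is to show that no basis can let the levels share them efficiently. For this we combine an entropy estimate with a branching version of Maurey's empirical method \cite{Pis81}.

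Section~\ref{sec:preli} reduces the problem to a modulus of continuity. Section~\ref{sec:main} contains the main results and examples. The optimal basis is constructed in Section~\ref{sec:upper}, and the lower bounds are proved in Section~\ref{sec:lower}. Two variants of the problem are solved in Section~\ref{sec:ext}.

\section{Preliminaries}\label{sec:preli}

We consider the equation $Ax=y$, where $A$ is a bounded linear operator from an infinite-dimensional separable real Hilbert space $X$ to a real Banach space $Y$. The solution is denoted by $\xdag$, and the data satisfy $\|y-\yd\|_Y\le\delta$. The following assumption is in force throughout.

\begin{assumption}\label{ass:A}
There are an orthonormal basis $v=\{v_j\}_{j\in\N}$ of $X$, positive numbers $\sigma_1\ge\sigma_2\ge\dots$ tending to zero, and constants $0<\underline c\le\overline c$ such that
\[
\underline c\,\|x\|_{V^*}\le\|Ax\|_Y\le\overline c\,\|x\|_{V^*}\quad\mbox{for all }x\in X,\qquad
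\|x\|_{V^*}^2:=\sum_{j=1}^\infty\sigma_j^2\langle x,v_j\rangle^2 .
\]
\end{assumption}

This is the Gelfand triple setting of \cite{AHR13}, with $\|x\|_V^2=\sum_j\sigma_j^{-2}\langle x,v_j\rangle^2$. Every compact injective operator between Hilbert spaces satisfies it with its singular system, and we call $v$ the \emph{singular basis} in all cases.

Fix $s>0$ and $0<q\le1$, and put
\[
b:=\frac1q-\frac12,\qquad t:=s+b,\qquad \nu_c:=\frac{t}{2s}>\frac12,\qquad L=L(\delta):=\log\frac1\delta .
\]
From now on, \emph{basis} means an ordered orthonormal basis $u=\{u_k\}_{k\in\N}$ of $X$. We set
\[
\|x\|_u:=\Big(\sum_{k=1}^\infty k^{sq}\,|\langle x,u_k\rangle|^q\Big)^{1/q}\in[0,\infty].
\]
Then $\|x\|_u^q$ is the penalty $\mathcal R_{q,w}(x)$ of \cite{AHR13} with weights $w_k=k^{sq}$, and it is subadditive. For wavelet bases, $\|\cdot\|_u$ is a Besov quasi-norm. The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $A$ and on fixed parameters such as $s$ and $q$, but never on $\delta$, on $u$ or on running indices. Estimates in terms of $\delta$ are meant for all sufficiently small $\delta>0$.

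\subsection{Well-posedness and convergence rates}

The regularized solutions $\xad$ are minimizers of
\[
T_\alpha^\delta(x):=\frac1p\|Ax-\yd\|_Y^p+\alpha\|x\|_u^q,\qquad p\ge1 .
\]
They exist because the sublevel sets of $\|\cdot\|_u$ are compact in $X$. Given $\tau>1$, $0<\theta<1$ and $\alpha_0>0$, the \emph{sequential discrepancy principle} \cite{AHM14} selects $\alpha_*\in\{\theta^j\alpha_0:j\in\Z\}$ with
\begin{equation}\label{eq:sdp}
\|Ax^\delta_{\alpha_*}-\yd\|_Y\le\tau\delta<\|Ax^\delta_{\alpha_*/\theta}-\yd\|_Y .
\end{equation}
If $\|\yd\|_Y\le\tau\delta$, we put $x^\delta_{\alpha_*}:=0$ instead. The error is governed by the \emph{modulus of continuity}
\[
\omega_u(\delta):=\sup\{\|x\|_X:\ \|x\|_u\le1,\ \|Ax\|_Y\le\delta\}.
\]
It is nondecreasing, bounded by $1$, and satisfies $\omega_u(K\delta)\le K\omega_u(\delta)$ for $K\ge1$. The next statement is of a standard type (cf.\ \cite[Sect.~4]{DDD04}).

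\begin{proposition}\label{pro:tik}
If $\|\xdag\|_u\le\varrho$ with $\varrho>0$, then $x^\delta_{\alpha_*}$ can be chosen as above, and
\[
\|x^\delta_{\alpha_*}-\xdag\|_X\le C\varrho\,\omega_u(\delta/\varrho),\qquad C=C(p,q,\tau,\theta).
\]
Conversely, every reconstruction map $Y\to X$ has worst-case error at least $\omega_u(\delta)$ over all $\xdag$ with $\|\xdag\|_u\le1$ and all data with noise level $\delta$.
\end{proposition}

\begin{proof}
Let $\|\yd\|_Y>\tau\delta$. For every $\alpha>0$ we have
\begin{equation}\label{eq:min}
\tfrac1p\|A\xad-\yd\|_Y^p+\alpha\|\xad\|_u^q\le\tfrac1p\delta^p+\alpha\varrho^q .
\end{equation}
So the residual is below $\tau\delta$ for small $\alpha$. Comparison with $x=0$ shows that $\xad\to0$ as $\alpha\to\infty$, so the residual exceeds $\tau\delta$ for large $\alpha$. Hence $\alpha_*$ exists. Now \eqref{eq:min} for $\alpha_*/\theta$ gives $(\tau^p-1)\delta^p/p\le\alpha_*\varrho^q/\theta$, and \eqref{eq:min} for $\alpha_*$ then gives
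\[
\|x^\delta_{\alpha_*}\|_u^q\le\Big(1+\frac1{\theta(\tau^p-1)}\Big)\varrho^q .
\]
Therefore $h=x^\delta_{\alpha_*}-\xdag$ satisfies $\|h\|_u\lesssim\varrho$ and $\|Ah\|_Y\le(\tau+1)\delta$. Both bounds also hold if $\|\yd\|_Y\le\tau\delta$, and they imply the first assertion. For the second, note that if $\|x\|_u\le 1$ and $\|Ax\|_Y\le\delta$, then $x$ and $-x$ are both consistent with the data $\yd=0$.
\end{proof}

Our problem is thus to make $\omega_u$ as small as possible.

\begin{remark}\label{rem:meaning}
The solution class $\{\|x\|_u\le1\}$ moves with the basis, but all these classes are isometric copies of one another. Equivalently, one may keep the basis and the class fixed and replace $A$ by $AQ$, where $Q$ runs through the orthogonal operators on $X$. Our lower bounds therefore apply in whichever basis the solution happens to be nearly sparse. Our upper bounds show what can be gained by an orthogonal encoding of the unknown before it passes through $A$. They do not assert that a given function has rapidly decaying coefficients in the optimal basis.
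\end{remark}

\subsection{The singular basis and two limitations}

All lower bounds will come from test vectors. If $\|z\|_X=1$, $\|z\|_u\lesssim1/\varepsilon$ and $\|z\|_{V^*}\lesssim\lambda$, then a suitable multiple of $z$ shows that
\begin{equation}\label{eq:test}
\omega_u(\delta)\gtrsim\min\{\varepsilon,\delta/\lambda\}.
\end{equation}
For $a>0$ we define
\[
\psi_a(\delta):=\inf_{n\in\N}\big(n^{-a}+\delta/\sigma_n\big).
\]
If $\sigma_j\asymp j^{-\nu}$, then $\psi_a(\delta)\asymp\delta^{a/(a+\nu)}$. For $\delta<\sigma_1$, the first index $n$ with $\delta/\sigma_n\ge n^{-a}$ is at least $2$, and $\psi_a(\delta)\le2(n-1)^{-a}$. Hence
\begin{equation}\label{eq:psi}
\psi_a(\delta)\lesssim\sup_{n\in\N}\min\{n^{-a},\delta/\sigma_n\}.
\end{equation}

\begin{proposition}\label{pro:easy}
\begin{itemize}\item[]
\item[(a)] The singular basis satisfies $\omega_v\asymp\psi_s$.
\item[(b)] Every basis $u$ satisfies $\omega_u\gtrsim\psi_t$.
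\item[(c)] If $\sum_j\sigma_j^2=\infty$, then every basis satisfies $\limsup_{\delta\to0}\omega_u(\delta)/\omega_v(\delta)\gtrsim1$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Splitting the expansion of $x$ at $n$ gives $\|x\|_X\le\sigma_n^{-1}\|x\|_{V^*}+n^{-s}\|x\|_v$, so $\omega_v\lesssim\psi_s$. The converse follows from \eqref{eq:test} with $z=v_n$ and from \eqref{eq:psi}.

(b) The span of $u_1,\dots,u_n$ contains a unit vector $z$ orthogonal to $v_1,\dots,v_{n-1}$. Then $\|z\|_{V^*}\le\sigma_n$, and $\|z\|_u\le n^{s+b}$ by H\"older's inequality. Apply \eqref{eq:test} and \eqref{eq:psi}.

(c) The numbers $p_j=\sum_{k\le n}\langle u_k,v_j\rangle^2$ lie in $[0,1]$ and have sum $n$. Hence
\[
\sum_{k\le n}\|u_k\|_{V^*}^2=\sum_j\sigma_j^2p_j\le\sum_{j\le n}\sigma_j^2 .
\]
Since the right-hand side diverges, $\|u_k\|_{V^*}\le2\sigma_k$ for infinitely many $k$. For these $k$ and $\delta_k=k^{-s}\sigma_k$, the test vector $u_k$ gives $\omega_u(\delta_k)\gtrsim k^{-s}$, whereas $\psi_s(\delta_k)\le2k^{-s}$.
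\end{proof}

\section{Optimal rates, a universal basis, and examples}\label{sec:main}

\subsection{The optimal rates}

For $\nu>0$ with $\nu\ne\nu_c$ we put
\begin{equation}\label{eq:phi}
\varphi(\delta):=\begin{cases}
\delta^{\frac{s}{s+\nu}}&\mbox{if }\nu\le1/2,\\[1mm]
\big(\delta\,L^{2\nu-1/2}\big)^{\frac{2s}{2s+1}}&\mbox{if }1/2<\nu<\nu_c,\\[1mm]
\delta^{\frac{t}{t+\nu}}&\mbox{if }\nu>\nu_c .
\end{cases}
\end{equation}
In the critical case $\nu=\nu_c$ we use the scale
\[
\varphi_\beta(\delta):=\big(\delta\,L^{2\nu-1/2}(\log L)^\beta\big)^{\frac{2s}{2s+1}},\qquad\beta\in\R .
\]

\begin{theorem}\label{thm:upper}
There are an infinite orthogonal matrix $(U_{jk})_{j,k\in\N}$ and an integer $K_0$, with $U_{jk}=0$ for $j>K_0k$, such that the following holds. For every operator satisfying Assumption~\ref{ass:A} and for all $s>0$ and $0<q\le1$, the basis
\[
u^*_k:=\sum_jU_{jk}v_j,\qquad k\in\N,
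\]
has these properties.
\begin{itemize}
\item[(a)] We have $u_k^*=A^*f_k$ with $\|f_k\|_{Y^*}\le(\underline c\,\sigma_{K_0k})^{-1}$ for all $k$.
\item[(b)] If $\sigma_j\asymp j^{-\nu}$ with $\nu\neq\nu_c$, then $\omega_{u^*}\lesssim\varphi$.
\item[(c)] If $\sigma_j\asymp j^{-\nu}$ with $\nu=\nu_c$, then $\omega_{u^*}\lesssim\varphi_\beta$ for every $\beta>\nu$.
\item[(d)] If there is $a>\nu_c$ such that $\sigma_n\lesssim(j/n)^a\sigma_j$ for all $j\le n$, then $\omega_{u^*}\lesssim\psi_t$.
\end{itemize}
\end{theorem}

Item (d) covers severely ill-posed problems, and it is sharp by Proposition~\ref{pro:easy}~(b). Items (b) and (c) are sharp as well.

\begin{theorem}\label{thm:lower}
Let $\sigma_j\asymp j^{-\nu}$ and let $u$ be any basis, with or without range conditions. Then
\[
\limsup_{\delta\to0}\frac{\omega_u(\delta)}{\varphi(\delta)}\gtrsim1\quad\mbox{if }\nu\ne\nu_c,
\qquad
\limsup_{\delta\to0}\frac{\omega_u(\delta)}{\varphi_\nu(\delta)}=\infty\quad\mbox{if }\nu=\nu_c .
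\]
\end{theorem}

The proofs are given in Sections~\ref{sec:upper} and~\ref{sec:lower}. Together with Propositions~\ref{pro:tik} and~\ref{pro:easy}, the two theorems yield the following.

\begin{corollary}\label{cor:main}
Let $\sigma_j\asymp j^{-\nu}$ with $\nu>0$.
\begin{itemize}
\item[(a)] A basis with $\omega_u=o(\omega_v)$ exists if and only if $\nu>1/2$.
\item[(b)] If $\nu\ne\nu_c$, then Tikhonov regularization in the basis $u^*$ with the parameter choice \eqref{eq:sdp} satisfies
\[
\|x^\delta_{\alpha_*}-\xdag\|_X=\mathcal O(\varphi(\delta))\qquad\mbox{as}\quad\delta\to0,
\]
uniformly for $\|\xdag\|_{u^*}\le1$. No basis and no reconstruction method has worst-case error $o(\varphi(\delta))$.
\item[(c)] If $\nu=\nu_c$, then the worst-case error $\mathcal O(\varphi_\beta(\delta))$ can be achieved in some basis if and only if $\beta>\nu$.
\end{itemize}
\end{corollary}

\begin{remark}\label{rem:smooth}
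For $\sigma_j\asymp j^{-\nu}$, Theorem~\ref{thm:upper}~(a) gives $\|f_k\|_{Y^*}\lesssim k^\nu$, and no basis is smoother. Indeed, $u_k=A^*f_k$ implies $\|u_k\|_V\le\overline c\,\|f_k\|_{Y^*}$. With $p_j$ as in the proof of Proposition~\ref{pro:easy} we have $\sum_{k\le n}\|u_k\|_V^2=\sum_j\sigma_j^{-2}p_j\ge\sum_{j\le n}\sigma_j^{-2}$. Hence $\max_{k\le n}\|f_k\|_{Y^*}\gtrsim n^\nu$.
\end{remark}

\subsection{Examples}

The operators discussed in \cite[Sect.~3]{AHR13} lie on both sides of the threshold $\nu=1/2$. The Radon transform on the disc has $\nu=1/4$, and an Abel operator of order $\nu\in(0,1]$ has $\sigma_j\asymp j^{-\nu}$. So no basis improves on the singular basis in planar tomography or for the classical Abel equation of order $1/2$. Symm's operator, when injective, has $\nu=1$, and $n$-fold integration has $\nu=n$. The table lists the resulting rates for $s=1$. We add the backward heat equation with $\sigma_j=e^{-j^2}$, for which $\psi_a\asymp L^{-a/2}$.

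\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
&singular basis&best basis, $q=1$&best basis, $q=1/4$\\\hline
Radon transform&$\delta^{4/5}$&$\delta^{4/5}$&$\delta^{4/5}$\\
Symm's equation&$\delta^{1/2}$&$\delta^{3/5}$&$\delta^{2/3}L$\\
second derivative&$\delta^{1/3}$&$\delta^{3/7}$&$\delta^{2/3}L^{7/3}$\\
backward heat equation&$L^{-1/2}$&$L^{-3/4}$&$L^{-9/4}$
\end{tabular}
\end{center}

In particular, the gain already occurs for the convex penalty.

\section{Construction of the basis and upper bounds}\label{sec:upper}

We divide $\N$ into \emph{levels}
\[
I_l:=\{N_l-1,\dots,2N_l-2\},\qquad N_l:=2^l,\quad l\in\N .
\]
Thus $I_l$ has $N_l$ elements, and $N_l/2\le k\le2N_l$ for $k\in I_l$. Each level will receive $N_l$ singular vectors, a few of them with very small index. These vectors are then mixed so that the first ones already detect all sparse elements of the level.

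\subsection{Mixing within a level}

The first lemma is the usual restricted isometry argument \cite{BDDW08,CRT06}, carried out for all sparsities at once.

\begin{lemma}\label{lem:rip}
There is an absolute constant $C_0\ge1$ such that for every $N\in\N$ there is an orthogonal $N\times N$ matrix $O$ with the following property. Let $r\in\{1,\dots,N\}$, let
\[
m=m(r,N):=\min\{N,\lceil C_0\,r\log(eN/r)\rceil\},
\]
and let $O_m$ consist of the first $m$ rows of $O$. Then, for all $z\in\R^N$ and $0<q\le1$,
\begin{equation}\label{eq:rip}
\|z\|_2\le2\sqrt{N/m}\,\|O_mz\|_2+3r^{-b}\|z\|_q .
\end{equation}
\end{lemma}

\begin{proof}
Let $O$ be Haar distributed and put $\Phi=\sqrt{N/m}\,O_m$. By \cite[Lemma~2.2]{DG03}, a fixed unit vector $z$ satisfies $|\|\Phi z\|_2^2-1|>1/4$ with probability at most $2e^{-m/80}$. The unit sphere of each $r$-dimensional coordinate subspace has a $1/4$-net with at most $9^r$ points, and the norm of a symmetric matrix is at most twice the maximal modulus of its quadratic form on such a net. Hence
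\begin{equation}\label{eq:rip0}
\tfrac12\|z\|_2^2\le\|\Phi z\|_2^2\le\tfrac32\|z\|_2^2\qquad\mbox{for all $z$ with at most $r$ nonzero entries,}
\end{equation}
except with probability $2(9eN/r)^re^{-m/80}$. If $m<N$ and $C_0$ is large, this is at most $4^{-r}$. If $m=N$, then \eqref{eq:rip0} is trivial. As $\sum_r4^{-r}<1$, some $O$ satisfies \eqref{eq:rip0} for all $r$.

Write $z=z^0+z^1+\dots$, where $z^0$ contains the $r$ entries of largest modulus, $z^1$ the next $r$, and so on. Then $\|z^i\|_2\le r^{-b}\|z^{i-1}\|_q$ for $i\ge1$, and $q\le1$ gives $\sum_{i\ge1}\|z^i\|_2\le r^{-b}\|z\|_q$. By \eqref{eq:rip0},
\[
\|z^0\|_2\le\sqrt2\,\|\Phi z^0\|_2\le\sqrt2\,\|\Phi z\|_2+\sqrt3\sum_{i\ge1}\|z^i\|_2 ,
\]
and \eqref{eq:rip} follows.
\end{proof}

The function $r\log(eN/r)$ increases from $\log(eN)$ to $N$ on $[1,N]$. Consequently
\begin{equation}\label{eq:m}
m(r,N_l)\asymp r\log(eN_l/r),\qquad r\le m(r,N_l),\qquad l\lesssim m(r,N_l)\lesssim rl .
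\end{equation}

\subsection{Distributing the singular vectors}

Let $\Pi:=\{(l,m):l\in\N,\ 1\le m\le N_l\}$ and $\Lambda(l):=\log(l+2)\,(\log\log(l+16))^2$. On $\Pi$ we define
\[
T_1:=m\log^2\frac{e^2N_l}{m},\qquad T_2:=l(m+l)\log^2\Big(e+\frac ml\Big),\qquad T_3:=m\,l\,\Lambda(l).
\]
These functions are at least $1$ and increasing in $m$. They will serve the cases $\nu>\nu_c$, $\nu<\nu_c$ and $\nu=\nu_c$, respectively.

\begin{lemma}\label{lem:enum}
There are a bijection $\pi:\Pi\to\N$ and an integer $C_1$ such that
\[
\pi(l,m')\le C_1\min_{i=1,2,3}T_i(l,m)\qquad\mbox{whenever}\quad1\le m'\le m\le N_l .
\]
\end{lemma}

\begin{proof}
It suffices to show that, for each $i$ and each real $n\ge1$, there are only $\mathcal O(n)$ pairs with $T_i\le n$. We can then enumerate $\Pi$ in nondecreasing order of $\min_iT_i$.

Let $T_1\le n$. The levels with $N_l\le n$ contain at most $2n$ pairs. If $N_l>n$, then $m\le n$ and hence $m\le n/\log^2(e^2N_l/n)$. The sum of these bounds over $l$ is $\mathcal O(n)$.

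Let $T_2\le n$. Then $Q:=n/l^2\ge1$ and $(m/l)\log^2(e+m/l)\le Q$. Either $m/l\le\sqrt Q$ or $\log(e+m/l)\ge\frac12\log(e+Q)$. In both cases $m\lesssim n/(l\log^2(e+Q))$. The levels with $2^{-j-1}\sqrt n<l\le2^{-j}\sqrt n$ therefore contribute $\mathcal O(n/(1+j)^2)$ pairs, and we sum over $j\ge0$.

Finally, the number of pairs with $T_3\le n$ is at most $n\sum_l1/(l\Lambda(l))=\mathcal O(n)$.
\end{proof}

Let $O^{(l)}$ be the matrix of Lemma~\ref{lem:rip} for $N=N_l$, and define
\begin{equation}\label{eq:ustar}
u^*_{N_l-2+i}:=\sum_{m=1}^{N_l}O^{(l)}_{m,i}\,v_{\pi(l,m)},\qquad l\in\N,\quad1\le i\le N_l .
\end{equation}
Since $\pi$ is a bijection, this is a complete orthonormal system. The matrix $U$ which it defines does not depend on $A$, $s$ or $q$.

\subsection{Proof of Theorem~\ref{thm:upper}}

Since $T_1(l,N_l)=4N_l$, we have
\begin{equation}\label{eq:band}
\pi(l,m)\le4C_1N_l\qquad\mbox{for all }m .
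\end{equation}
So $u_k^*$ lies in the span of $v_1,\dots,v_{K_0k}$ with $K_0=8C_1$. It follows that $|\langle x,u_k^*\rangle|\le(\underline c\,\sigma_{K_0k})^{-1}\|Ax\|_Y$ for all $x$, and the Hahn--Banach theorem gives (a).

\smallskip\noindent\emph{A general estimate.}
For $x\in X$ let $x^{(l)}\in\R^{N_l}$ be the vector of the coefficients $\langle x,u^*_k\rangle$, $k\in I_l$. By \eqref{eq:ustar}, $(O^{(l)}x^{(l)})_m=\langle x,v_{\pi(l,m)}\rangle$. Put
\[
a_l:=N_l^s\|x^{(l)}\|_q,\qquad c_l^2:=\sum_{m=1}^{N_l}\sigma_{\pi(l,m)}^2\langle x,v_{\pi(l,m)}\rangle^2 .
\]
Then $(\sum_la_l^2)^{1/2}\le(\sum_la_l^q)^{1/q}\le2^s\|x\|_{u^*}$ and $\sum_lc_l^2=\|x\|_{V^*}^2$. Let $R\ge1$, $N_*:=R^{s/t}$ and $\kappa:=s/b$, so that $R^\kappa=N_*^{1+\kappa}$. We distinguish three kinds of levels.

On a \emph{high} level, $N_l>R$, we have $\|x^{(l)}\|_2\le R^{-s}a_l$.

On a \emph{low} level, $N_l\le N_*$, we have $\|x^{(l)}\|_2\le\gamma_lc_l$, where $\gamma_l:=1/\sigma_{j_l}$ and $j_l:=\max_m\pi(l,m)$.

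On a \emph{middle} level, $N_*<N_l\le R$, we put $r_l:=\lceil(R/N_l)^\kappa\rceil$ and $m_l:=m(r_l,N_l)$. Note that $1\le(R/N_l)^\kappa=N_*(N_*/N_l)^\kappa<N_l$. Hence $r_l\le N_l$, $r_l\asymp(R/N_l)^\kappa$ and $r_l^{-b}\le(N_l/R)^s$. Now \eqref{eq:rip} gives
\[
\|x^{(l)}\|_2\le2\gamma_lc_l+3R^{-s}a_l,\qquad\mbox{where}\quad
\gamma_l:=\frac{\sqrt{N_l/m_l}}{\sigma_{j_l}},\quad j_l:=\max_{m\le m_l}\pi(l,m).
\]

Taking the $\ell^2$-norm over all levels, we obtain
\begin{equation}\label{eq:master}
\omega_{u^*}(\delta)\lesssim\delta\max_{N_l\le R}\gamma_l+R^{-s}.
\end{equation}

\smallskip\noindent\emph{Proof of (d), and of (b) for $\nu>\nu_c$.}
On a middle level put $\zeta:=N_l/N_*>1$. Then $r_l\asymp N_*\zeta^{-\kappa}$ and $N_l/r_l\asymp\zeta^{1+\kappa}$. By \eqref{eq:m} and Lemma~\ref{lem:enum} with $T_1$,
\[
j_l\lesssim r_l\log^3(e\zeta)\asymp N_*\zeta^{-\kappa}\log^3(e\zeta)\lesssim N_* .
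\]
In view of \eqref{eq:band} there is thus a constant $C$ with $j_l\le CN_*$ on all low and middle levels. Given an integer $n\ge C$, choose $R$ such that $N_*=n/C$. Then $R^{-s}\asymp n^{-t}$, and $\gamma_l\le1/\sigma_n$ on the low levels. On the middle levels the hypothesis on $\sigma$ yields
\[
\gamma_l\lesssim\Big(\frac{N_l}{r_l}\Big)^{1/2}\Big(\frac{j_l}n\Big)^a\frac1{\sigma_n}
\lesssim\frac{\zeta^{-\kappa(a-\nu_c)}\log^{3a}(e\zeta)}{\sigma_n}\lesssim\frac1{\sigma_n},
\]
where we used $(1+\kappa)/2=\kappa\nu_c$. So $\omega_{u^*}(\delta)\lesssim\delta/\sigma_n+n^{-t}$ by \eqref{eq:master}. For $n<C$ this holds trivially, because $\omega_{u^*}\le1$. This proves (d). The choice $a=\nu$ gives (b) for $\nu>\nu_c$.

\smallskip\noindent\emph{Proof of (b) for $1/2<\nu<\nu_c$, and of (c).}
Let $1/2<\nu\le\nu_c$ and let $R$ be large. On the low levels, $\gamma_l\lesssim N_*^\nu\le R^{1/2}$. On the middle levels we have, with $\eta:=\kappa(\nu_c-\nu)=\frac12-\kappa(\nu-\frac12)$,
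\begin{equation}\label{eq:eta}
N_l^{1/2}r_l^{\nu-1/2}\asymp R^{1/2}(N_l/R)^\eta .
\end{equation}
If $\nu<\nu_c$, then $\eta>0$. By \eqref{eq:m} and Lemma~\ref{lem:enum} with $T_2$ we have $j_l\lesssim l\,m_l\log^2(e+r_l)$, so that
\begin{align*}
\gamma_l&\lesssim N_l^{1/2}m_l^{\nu-1/2}\,l^\nu\log^{2\nu}(e+r_l)\\
&\lesssim R^{1/2}\,l^{2\nu-1/2}\,(N_l/R)^\eta\log^{2\nu}(eR/N_l)\lesssim R^{1/2}(\log R)^{2\nu-1/2}.
\end{align*}
If $\nu=\nu_c$, we use $T_3$ instead and find, for $\beta>\nu$,
\[
\gamma_l\lesssim R^{1/2}\,l^{2\nu-1/2}\Lambda(l)^\nu\lesssim R^{1/2}(\log R)^{2\nu-1/2}(\log\log R)^\beta .
\]
Choose $R$ such that $R^{-s}$ equals $\varphi(\delta)$ or $\varphi_\beta(\delta)$, respectively. Then $\log R\asymp L$, and the right-hand side of \eqref{eq:master} is $\mathcal O(R^{-s})$.

\smallskip\noindent\emph{Proof of (b) for $\nu\le1/2$.}
We treat every level with $N_l\le R$ as a low level. By \eqref{eq:band} this gives $\omega_{u^*}(\delta)\lesssim\delta R^\nu+R^{-s}$, and we take $R=\delta^{-1/(s+\nu)}$. \qed

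\section{Lower bounds for arbitrary bases}\label{sec:lower}

In the basis $u^*$ each singular vector belongs to one level only. In a general basis it may be spread over many levels, and one might hope to profit from this. The next lemma shows that one cannot: some level behaves as if its $h_i$ measurements had index of order $H$, the total demand of all levels.

\begin{lemma}\label{lem:key}
Let $\sigma_j\lesssim j^{-\nu}$ with $\nu>1/2$, and let $u$ be any basis. Let $l_1>\dots>l_P$ be levels, and let $r_1,\dots,r_P\ge1$ be powers of two with $K_i:=N_{l_i}/r_i\ge8$. Put
\[
h_i:=r_i\log(2K_i),\qquad H:=\sum_{i=1}^Ph_i,\qquad\rho_i:=N_{l_i}^{s+1/2}r_i^{\,b},
\]
and suppose that $H\ge16+8\nu$ and $\rho_{i+1}\le2^{-1/q}\rho_i$ for $i<P$. Then there are an index $i$ and a unit vector $z\in X$ with
\[
\|z\|_u\lesssim N_{l_i}^s\,r_i^{\,b},\qquad\|z\|_{V^*}\lesssim(h_i/N_{l_i})^{1/2}H^{-\nu}.
\]
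The constants do not depend on $u$, $P$, the $l_i$ or the $r_i$.
\end{lemma}

\begin{proof}
We write $\Ent$ for Shannon entropy with natural logarithms; see \cite[Chapt.~2]{CT06} for the elementary properties used below.

\smallskip\noindent\emph{Step 1: a random element and its quantization.}
Split $I_{l_i}$ into $r_i$ sets $J$ of $K_i$ indices each. Let $\xi_{i,J}$ be uniformly distributed on $\{\pm u_k:k\in J\}$, independently for all $i$ and $J$, and put
\[
\xi_i:=\sqrt{K_i}\sum_J\xi_{i,J},\qquad S:=\sum_{i=1}^P\xi_i,\qquad S_j:=\langle S,v_j\rangle .
\]
As probability space we take the finite set of values of $S$. We have
\[
\Ent(S)=H,\qquad\|\xi_i\|_u\le2^s\rho_i,\qquad\E S_j^2=\sum_{i=1}^P\sum_{k\in I_{l_i}}\langle u_k,v_j\rangle^2\le1 .
\]
Let $n:=\lfloor H/(16+8\nu)\rfloor\ge1$ and $W:=(W_1,\dots,W_n)$ with $W_j:=\lfloor(n/j)^\nu S_j\rfloor$. Then $\E|W_j|\le1+(n/j)^\nu$. Since $\sum_{k\in\Z}(1+|k|)^{-2}<3$, Gibbs' inequality and Jensen's inequality give
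\[
\Ent(W_j)\le\log3+2\,\E\log(1+|W_j|)\le3\log3+2\nu\log(n/j).
\]
As $\sum_{j\le n}\log(n/j)\le n$, it follows that
\begin{equation}\label{eq:entW}
\Ent(W)\le(4+2\nu)n\le H/4 .
\end{equation}
For $j\le n$, the value of $W$ confines $S_j$ to an interval of length $(j/n)^\nu$. Hence, for some constant $C_2$,
\begin{equation}\label{eq:D}
D:=\E\|S-\E(S\,|\,W)\|_{V^*}^2\le\sum_{j\le n}\sigma_j^2(j/n)^{2\nu}+\sum_{j>n}\sigma_j^2\le C_2H^{1-2\nu}.
\end{equation}

\smallskip\noindent\emph{Step 2: branching averages.}
For $0\le i\le P$ let $\mathcal P_i$ be the partition of the probability space generated by $(W,\xi_1,\dots,\xi_i)$. Each partition refines the previous one, and $\mathcal P_P$ consists of single points. For a cell $B$ put $\bar S(B):=\E(S\,|\,B)$. Let $D_i$ be the mean of $\|\E(S\,|\,\mathcal P_i)-\E(S\,|\,\mathcal P_{i-1})\|_{V^*}^2$. Martingale differences are orthogonal, so $\sum_{i=1}^PD_i=D$.

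We attach a random vector $Z(B)$ to each cell by backward recursion. For $B\in\mathcal P_P$ let $Z(B):=\bar S(B)$. For $B\in\mathcal P_{i-1}$ draw two cells $B',B''\in\mathcal P_i$ independently according to $\Prob(\,\cdot\,|\,B)$. Given these, draw independent vectors $Z'$ and $Z''$ with the laws of $Z(B')$ and $Z(B'')$, and put
\[
Z(B):=\tfrac12(Z'+Z'').
\]
We denote by $z_i$ the difference $Z'-Z''$ in this experiment when $B\in\mathcal P_{i-1}$ is itself drawn according to $\Prob$.

By induction, $\E Z(B)=\bar S(B)$. Put $e_i:=\sum_{B\in\mathcal P_i}\Prob(B)\,\E\|Z(B)-\bar S(B)\|_{V^*}^2$. Given $B\in\mathcal P_{i-1}$, the vectors $Z'$ and $Z''$ are independent and identically distributed. Their variance in $V^*$, averaged over $B$, is $e_i+D_i$. Therefore
\[
e_{i-1}=\tfrac12(e_i+D_i),\qquad\E\|z_i\|_{V^*}^2=2(e_i+D_i)=4e_{i-1}.
\]
Summing the first identity and using $e_P=0$, we get $\sum_{i=1}^Pe_{i-1}\le D$. Thus
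\begin{equation}\label{eq:small}
\sum_{i=1}^P\E\|z_i\|_{V^*}^2\le4C_2H^{1-2\nu}.
\end{equation}

Another induction describes $Z(B)$ for $B\in\mathcal P_i$. Its component in the span of $\{u_k:k\in I_{l_j}\}$ is, for $j\le i$, the constant value of $\xi_j$ on $B$. For $j>i$ it is an average of $2^{j-i}$ values of $\xi_j$. So the components of $z_i$ with $j<i$ vanish, and the subadditivity of $\|\cdot\|_u^q$ gives, for every realization,
\begin{equation}\label{eq:sparse}
\|z_i\|_u^q\le2\sum_{j\ge i}2^{(j-i)(1-q)}(2^s\rho_j)^q\le2^{1+sq}\rho_i^q\sum_{j\ge i}2^{-q(j-i)}\lesssim\rho_i^q .
\end{equation}

\smallskip\noindent\emph{Step 3: the vectors $z_i$ are not small in $X$.}
The component of $z_i$ on the level $l_i$ is the difference of two copies of $\xi_i$ which are conditionally independent given $\mathcal P_{i-1}$. Fix $B\in\mathcal P_{i-1}$ and $J$, and let $p_{\max}$ be the largest probability of a value of $\xi_{i,J}$ under $\Prob(\,\cdot\,|\,B)$. The two copies of $\xi_{i,J}$ differ with probability at least $1-p_{\max}$, and then their squared distance is at least $2$. By Fano's inequality, the entropy of $\xi_{i,J}$ under $\Prob(\,\cdot\,|\,B)$ is at most $\log2+(1-p_{\max})\log(2K_i)$. We average over $B$, sum over $J$ and use the subadditivity of entropy. Since $K_i/\log(2K_i)=N_{l_i}/h_i$, this gives
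\[
\E\|z_i\|_X^2\ge\frac{2N_{l_i}}{h_i}\big(\Ent(\xi_i\,|\,\mathcal P_{i-1})-r_i\log2\big).
\]
By the chain rule and \eqref{eq:entW},
\[
\sum_{i=1}^P\Ent(\xi_i\,|\,\mathcal P_{i-1})=\Ent(S\,|\,W)=H-\Ent(W)\ge3H/4 .
\]
Moreover $r_i\log2\le h_i/4$, because $K_i\ge8$. Hence
\begin{equation}\label{eq:large}
\sum_{i=1}^P\frac{h_i}{N_{l_i}}\,\E\|z_i\|_X^2\ge H .
\end{equation}

\smallskip\noindent\emph{Step 4: conclusion.}
From \eqref{eq:small} and \eqref{eq:large} we obtain
\[
\sum_{i=1}^P\E\Big(\frac{h_i}{N_{l_i}}\|z_i\|_X^2-\frac{h_i}4-\frac{H^{2\nu}}{16C_2}\|z_i\|_{V^*}^2\Big)\ge\frac H2>0 .
\]
So the expression in brackets is positive for some $i$ and some realization. This realization satisfies $\|z_i\|_X^2\ge N_{l_i}/4$ and $\|z_i\|_{V^*}^2\le16C_2H^{-2\nu}(h_i/N_{l_i})\|z_i\|_X^2$. By \eqref{eq:sparse}, $z:=z_i/\|z_i\|_X$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
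For $\nu\le1/2$ and for $\nu>\nu_c$ the assertion is contained in Proposition~\ref{pro:easy}. For the other cases fix $g\in\N$ with $4^b\,2^{-g(s+1/2)}\le2^{-1/q}$.

Let $1/2<\nu<\nu_c$. For large $l_0$, apply Lemma~\ref{lem:key} to the multiples of $g$ in $[l_0,2l_0]$, with all $r_i=1$. Then $h_i\asymp l_0$ and $H\asymp l_0^2$. We obtain a level $l\in[l_0,2l_0]$ and a unit vector $z$ with $\|z\|_u\lesssim N_l^s$ and $\|z\|_{V^*}\lesssim N_l^{-1/2}l^{1/2-2\nu}$. For $\delta:=N_l^{-s-1/2}l^{1/2-2\nu}$ we have $L(\delta)\asymp l$, and \eqref{eq:test} gives
\[
\omega_u(\delta)\gtrsim N_l^{-s}\asymp\varphi(\delta).
\]
These noise levels tend to zero as $l_0\to\infty$.

Let $\nu=\nu_c$, so that $b/s=2\nu-1$. For large $n$, take as levels the multiples of $g$ in $[2\log_2n,\,n^{1/3}]$. On the level $l$ take as sparsity the largest power of two $r(l)$ not exceeding $n/(l^2\log l)$. Then $1\le r(l)\le n\le N_l^{1/2}$, and $r(l-g)\le4r(l)$ for consecutive levels. So the hypotheses of Lemma~\ref{lem:key} hold, with
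\[
h_i\asymp r(l_i)\,l_i\asymp\frac n{l_i\log l_i},\qquad H\asymp n\log\log n .
\]
Let $l$ and $z$ be given by the lemma, and put $r:=r(l)$ and $\varepsilon:=N_l^{-s}r^{-b}$. Then $\|z\|_u\lesssim1/\varepsilon$ and $\varepsilon^{1/s}=N_l^{-1}r^{1-2\nu}$. Consequently
\[
\|z\|_{V^*}\lesssim\varepsilon^{\frac1{2s}}\,l^{1/2}(r/H)^\nu\asymp\varepsilon^{\frac1{2s}}\,l^{1/2-2\nu}(\log l)^{-\nu}(\log\log n)^{-\nu}=:\lambda .
\]
For $\delta:=\varepsilon\lambda$ we have $\omega_u(\delta)\gtrsim\varepsilon$ by \eqref{eq:test}. Since $r\le N_l^{1/2}$ and $\log n\le l$, we also have $L(\delta)\asymp l$, and hence
\[
\varphi_\nu(\delta)\asymp\varepsilon\,(\log\log n)^{-\frac{2s\nu}{2s+1}} .
\]
As $n\to\infty$, $\delta$ tends to zero and $\omega_u(\delta)/\varphi_\nu(\delta)$ tends to infinity.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Bases depending on the noise level}

So far one basis had to serve all noise levels. If it may be chosen after $\delta$ is known, the power $2\nu-1/2$ in \eqref{eq:phi} drops to $\nu-1/2$, and the critical case is no longer exceptional. In particular, for $1/2<\nu\le\nu_c$ no single basis is order optimal for this larger problem.

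\begin{proposition}\label{pro:delta}
If $\sigma_j\asymp j^{-\nu}$ with $1/2<\nu\le\nu_c$, then
\[
\inf_u\omega_u(\delta)\asymp\big(\delta\,L^{\nu-1/2}\big)^{\frac{2s}{2s+1}} .
\]
\end{proposition}

\begin{proof}
Define $R$ by letting $R^{-s}$ be the right-hand side. Apply Lemma~\ref{lem:key} with $P=1$, $r_1=1$ and a level $l$ with $N_l\asymp R$. Then $H\asymp L$, and \eqref{eq:test} gives $\omega_u(\delta)\gtrsim\min\{R^{-s},\delta R^{1/2}L^{\nu-1/2}\}=R^{-s}$ for every $u$.

For the upper bound we use \eqref{eq:ustar} with another bijection $\pi$. The estimate \eqref{eq:master} holds for every bijection, with the same constant. We first list the pairs $(l,m)$ with $m\le m_l$ of the middle levels, in decreasing order of $l$. Next we list all pairs of the low levels, and then the remaining pairs. By \eqref{eq:m}, two middle levels $l$ and $l+i$ satisfy $m_{l+i}\lesssim2^{-\kappa i}(1+i)\,m_l$. Hence $j_l\lesssim m_l$ on the middle levels, and \eqref{eq:eta} gives
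\[
\gamma_l\lesssim N_l^{1/2}m_l^{\nu-1/2}\lesssim R^{1/2}(\log R)^{\nu-1/2}.
\]
The lowest middle level has $m_l\le N_l\le2N_*$. So $j_l\lesssim N_*$ and $\gamma_l\lesssim R^{1/2}$ on the low levels. Now \eqref{eq:master} completes the proof.
\end{proof}

\subsection{Monomial decay of the coefficients}

The rates in \cite{BFH13,AHR13} are illustrated by solutions with $|\langle\xdag,u_k\rangle|\le k^{-\mu}$. On this class the singular basis is always optimal, which may explain why the above gain has not been noticed.

\begin{proposition}
Let $\mu>1/2$, and define $\widetilde\omega_u$ like $\omega_u$, but with the constraint $\|x\|_u\le1$ replaced by $|\langle x,u_k\rangle|\le k^{-\mu}$ for all $k$. Then $\widetilde\omega_v\lesssim\psi_{\mu-1/2}\lesssim\widetilde\omega_u$ for every basis $u$.
\end{proposition}

\begin{proof}
The first estimate follows by splitting the expansion at $n$. For the second, consider the polytope of all $c\in[-1,1]^{2n}$ for which $\sum_{k\le2n}c_ku_k$ is orthogonal to $v_1,\dots,v_n$. A vertex $c$ has at least $n$ entries of modulus one. Hence $x=(2n)^{-\mu}\sum_{k\le2n}c_ku_k$ belongs to the class and satisfies $\|x\|_X\gtrsim n^{1/2-\mu}$ and $\|x\|_{V^*}\le\sigma_n\|x\|_X$. Scaling $x$ down if necessary gives $\widetilde\omega_u(\delta)\gtrsim\min\{n^{1/2-\mu},\delta/\sigma_n\}$, and \eqref{eq:psi} applies.
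\end{proof}

The gain in Theorem~\ref{thm:upper} is therefore an effect of sparsity and not merely of decay: it requires that a level can have only few large coefficients, whose positions are unknown.

\end{document}
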